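\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Polya}{P\'{o}lya}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\JJ}{J^*}

\title{The \Polya-Gamma saddlepoint envelope:\\ a proof from one elementary integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The sampler of \cite{wps} for \Polya-Gamma laws with large shape rests on an
  envelope for the saddlepoint approximation, made of an inverse Gaussian kernel
  and a gamma kernel.  We derive this envelope from a single integral of a
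  rational function.  The same argument gives the constants in the envelope
  explicitly and proves a monotonicity conjecture of those authors.
\end{abstract}

\tableofcontents

\section{Introduction}

In the data augmentation scheme of \cite{psw}, a Gibbs sampler for a binomial or
negative binomial regression draws one \Polya-Gamma variate, $\PG(b,z)$, per
observation in every sweep.  Building on \cite{devroye}, they give a fast exact
method for $b=1$.  Adding such draws handles any integer $b$, but at a cost
proportional to $b$.  For large $b$, Windle, Polson, and Scott (\citeyear{wps})
instead draw from the saddlepoint approximation of \cite{daniels} by rejection.
Their main result, Proposition 17, supplies the envelope that makes this
possible.  (That paper grew out of a chapter of \cite{windle}.  We know of no
other proof of the proposition.)

The work in that proposition lies in comparing the variance $V(x)$ of a tilted
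law of mean $x$ with $x^2$ and with $x^3$, from above and from below.
\cite{wps} obtain the four inequalities separately, by sign analysis,
compactness, and asymptotics in each tail.  Here we read all four from the
identity
\[
\frac{V(x)}{x^3} = \int_0^1 \frac{1-s^2}{1+\tau s^2} \, ds,
\quad \text{where $\tau > -1$ solves} \quad
\frac{1}{x} = \int_0^1 \frac{ds}{1+\tau s^2}.
\]
The envelope itself, and its reduction to bounds on $V$ by means of tangent
lines, are due to \cite{wps}.  Our contribution is this representation of $V$
and the monotonicity that follows from it, which is their Conjecture 15.  The
proof uses only calculus and assumes none of their lemmas.

\section{The \Polya-Gamma distribution}

We keep the notation of \cite{wps} and work with a rescaled family, which is an
exponential tilt of one studied by \cite{bpy}.

\begin{definition}
  For $n > 0$ and $z \geq 0$, let $\JJ(n,z)$ be the law on $(0,\infty)$ whose
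  Laplace transform at $t \geq 0$ is $\cosh^n(z) \cosh^{-n} \sqrt{2t+z^2}$.  The
  \Polya-Gamma law is $\PG(n,z) = \JJ(n,z/2)/4$.
\end{definition}

Fix $z$ throughout.  The cumulant generating function of $\JJ(1,z)$ is
\[
K(t) = \log \cosh z - \log \cos \theta, \qquad \theta = \sqrt{2t - z^2},
\qquad t < \frac{\pi^2}{8} + \frac{z^2}{2}.
\]
Thus $\theta$ lies in $[0,\pi/2)$ or is purely imaginary.  Every function of
$\theta$ that we use is even, and is a real analytic function of $t$ once its
value at $\theta = 0$ is filled in by continuity.  Since $d\theta/dt =
1/\theta$,
\begin{equation}
\label{eqn:mean}
K'(t) = \frac{\tan \theta}{\theta}.
\end{equation}
The next fact collects the standard properties of the concave dual of $K$.

\begin{fact}
\label{fact:dual}
For each $x > 0$ the equation $K'(t) = x$ has a unique solution $t(x)$, which is
smooth and increasing in $x$.  Put
\[
\phi(x) = K(t(x)) - x \, t(x) \quad \text{and} \quad V(x) = K''(t(x)).
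\]
Then $\phi' = -t$ and $\phi'' = -1/V$.  In particular, $\phi$ is maximized at $m
= K'(0)$, and $\phi' \leq 0$ on $[m,\infty)$.
\end{fact}

\begin{proof}
  We have $K'' > 0$, as it is the variance of a nondegenerate law, and
  (\ref{eqn:mean}) runs from $0$ to $\infty$ over the domain of $K$.  So $K'$
  has a smooth increasing inverse, with $t' = 1/V$.  The chain rule gives $\phi'
  = (K'(t) - x) \, t' - t = -t$.
\end{proof}

\section{An Envelope for the Approximate $\JJ(n,z)$ Sampler}

The saddlepoint approximation to the density of $\JJ(n,z)/n$ is
\begin{equation}
\label{eqn:sp}
sp_n(x) = \Big( \frac{n}{2\pi} \Big)^{1/2} V(x)^{-1/2} e^{n \phi(x)}, \qquad x > 0.
\end{equation}
Since $\phi'' = -1/V$, the function $V$ governs both of the factors that depend
on $x$, so we begin there.

\subsection{The variance function}

\begin{lemma}
\label{lemma:variance}
For $x > 0$, both $V(x)/x^3$ and $V(x)/x^2$ lie in $(0,1)$.  The first is
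strictly decreasing in $x$ and the second is strictly increasing.
\end{lemma}

\begin{proof}
  Write $x = (\tan \theta)/\theta$ and $\tau = \tan^2 \theta$.  Then $\tau >
  -1$, because $\tan^2(iy) = -\tanh^2 y$.  We start from the arctangent integral
  \begin{equation}
  \label{eqn:arctan}
  \frac{1}{x} = \int_0^1 \frac{ds}{1 + \tau s^2}.
  \end{equation}
  (For real and imaginary $\theta$ alike, the substitution $s = \tan(w\theta) /
  \tan \theta$, $0 \leq w \leq 1$, turns $ds/(1+\tau s^2)$ into $dw/x$.)  It
  shows that $\tau$ increases strictly with $x$.  Differentiating
  (\ref{eqn:mean}) gives $V = (1 + \tau - x)/\theta^2$, and $\theta^2 =
  \tau/x^2$.  Hence, by (\ref{eqn:arctan}),
  \begin{equation}
  \label{eqn:key}
  \frac{V(x)}{x^3} = \frac{1}{\tau} \Big( \frac{1+\tau}{x} - 1 \Big)
  = \int_0^1 \frac{1 - s^2}{1 + \tau s^2} \, ds,
  \end{equation}
  where the two ends also agree at $\tau = 0$ by continuity.  For $0 < s < 1$
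  the integrand lies in $(0,1)$ and decreases strictly in $\tau$.  This proves
  the claims about $V(x)/x^3$.

  By (\ref{eqn:arctan}), $q_x(s) = x/(1+\tau s^2)$ is a probability density on
  $[0,1]$.  By (\ref{eqn:key}), $V(x)/x^2$ is the mean of $1-s^2$ under $q_x$,
  so it lies in $(0,1)$.  Let $y > x$.  The densities $q_y$ and $q_x$ start at
  $q_y(0) = y > x = q_x(0)$ and their reciprocals are affine in $s^2$, so they
  cross exactly once, at some $s_0 \in (0,1)$.  Thus $q_y - q_x$ has integral
  zero and has the sign of $s_0^2 - s^2$, whence
  \[
  \frac{V(y)}{y^2} - \frac{V(x)}{x^2}
  = \int_0^1 (s_0^2 - s^2) \big( q_y(s) - q_x(s) \big) \, ds > 0. \qedhere
  \]
\end{proof}

The last step is the familiar single-crossing comparison of two densities; see
\cite{karlin-novikoff} for the general method.

\subsection{Bounding the saddlepoint approximation}

Following \cite{wps}, take any $0 < x_\ell < x_c < x_r$ and set
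\[
\delta_\ell(x) = \frac{1}{2} \Big( \frac{1}{x_c} - \frac{1}{x} \Big)
\quad \text{and} \quad \delta_r(x) = \log x - \log x_c.
\]
For $j \in \{\ell, r\}$, let $L_j$ be the tangent line of $\eta_j = \phi -
\delta_j$ at $x_j$.  The following is their Proposition 17, with the constants
made explicit and with a misprint corrected (see Remark \ref{remark:misprint}).

\begin{proposition}
\label{prop:envelope}
The constants $\alpha_\ell = V(x_c)/x_c^3$ and $\alpha_r = V(x_c)/x_c^2$ lie in
$(0,1)$, and for all $n > 0$ and $x > 0$,
\[
sp_n(x) \leq k(x|n,z) := \Big( \frac{n}{2\pi} \Big)^{1/2}
\begin{cases}
  \alpha_\ell^{-1/2} \, e^{\frac{n}{2x_c}} \, x^{-3/2}
  \exp \Big( -\dfrac{n}{2x} + n L_\ell(x) \Big), & x \leq x_c, \\[8pt]
  \alpha_r^{-1/2} \, x_c^{-n} \, x^{n-1} \exp \big( n L_r(x) \big), & x > x_c.
\end{cases}
\]
If $x_\ell \geq m$, then both $L_\ell$ and $L_r$ have negative slope.
\end{proposition}

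\begin{proof}
  Lemma \ref{lemma:variance} places the constants in $(0,1)$.  Let $p_\ell = 3$
  and $p_r = 2$, so that $\delta_j''(x) = -x^{-p_j}$.  The bound $V(x) <
  x^{p_j}$ gives
  \[
  \eta_j''(x) = \frac{1}{x^{p_j}} - \frac{1}{V(x)} < 0,
  \]
  so $\eta_j$ lies below its tangent: $\phi \leq \delta_j + L_j$.  Now take $j =
  \ell$ if $x \leq x_c$ and $j = r$ otherwise.  The monotonicity in Lemma
  \ref{lemma:variance} gives $V(x) \geq \alpha_j x^{p_j}$.  Substituting both
  bounds into (\ref{eqn:sp}),
  \[
  sp_n(x) \leq \Big( \frac{n}{2\pi} \Big)^{1/2} \alpha_j^{-1/2} x^{-p_j/2}
  e^{n \delta_j(x) + n L_j(x)} = k(x|n,z).
  \]
  Finally, if $x_\ell \geq m$, then $\phi'(x_j) \leq 0 < \delta_j'(x_j)$ for
  both $j$, and so $L_j' = \phi'(x_j) - \delta_j'(x_j) < 0$.
\end{proof}

\begin{remark}
\label{remark:misprint}
The right-hand kernel is printed in \cite{wps} with $x_c^{n}$ in place of
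$x_c^{-n}$, although their construction, like ours, produces $e^{n\delta_r(x)} =
(x/x_c)^n$.  Nothing is lost by the correction.  If $x_c \geq 1$, Proposition
\ref{prop:envelope} implies the printed bound.  If $x_c < 1$, it gives the
printed bound with the constant $\alpha_r x_c^{4n} \in (0,1)$.  No constant free
of $n$ could serve in that case, because the ratio of $sp_n$ to the printed
kernel at $x_r$ would be a fixed multiple of $x_c^{-2n}$.
\end{remark}

\subsection{Recapitulation}

When $x_\ell \geq m$, the two pieces of $k$ are multiples of an inverse Gaussian
density, with mean $(-2L_\ell')^{-1/2}$ and shape $n$, and of a gamma density,
with shape $n$ and rate $-nL_r'$.  Proposition \ref{prop:envelope} therefore
justifies the accept/reject step of \cite{wps}, and shows that one evaluation of
$V$, at $x_c$, supplies both constants.  As in their paper, the target of that
step is the normalized saddlepoint approximation, not the exact density.  We
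record two by-products, neither of which was needed above.

\begin{remark}
  No larger constants are valid for all $n > 0$.  Indeed, whatever constants are
  used in $k$, the ratio $sp_n(x)/k(x|n,z)$ tends to $(\alpha_j x^{p_j} /
  V(x))^{1/2}$ as $n \to 0$.  Letting $x \to x_c$ from the appropriate side
  forces $\alpha_j \leq V(x_c)/x_c^{p_j}$.
\end{remark}

\begin{remark}
  Conjecture 15 of \cite{wps} consists of the monotonicity in Lemma
  \ref{lemma:variance} together with the limits
  \[
  \lim_{x \to 0^+} \frac{V(x)}{x^2} = \lim_{x \to \infty} \frac{V(x)}{x^3} = 0,
  \qquad
  \lim_{x \to 0^+} \frac{V(x)}{x^3} = \lim_{x \to \infty} \frac{V(x)}{x^2} = 1.
  \]
  The first two follow from $V(x) < \min(x^2,x^3)$.  The other two, which they
  compute in proving their Lemma 16, can also be read from (\ref{eqn:key}).  As
  $x \to 0^+$ we have $\tau \to -1$, and the integrand increases to $1$.  As $x
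  \to \infty$ we have $\theta \to \pi/2$, and $1 - V(x)/x^2 = (x-1)/(\theta^2
  x^2) \to 0$.  Thus the whole conjecture holds.
\end{remark}

\section{Comparing the Proofs}

Both proofs begin with Fact \ref{fact:dual} and end with tangent lines.  Table
\ref{tab:compare} lists what each does in between.  The quantity $\tan^2 \theta$
already occurs in the calculations of \cite{wps}, but they work from the formula
$V = x^2 + (1-x)/\theta^2$, which is a difference of two positive terms.  Its
comparison with $x^2$ and $x^3$ is made separately on each side of $x = 1$.  The
two terms cancel to leading order as $x \to 0^+$, and the lower bounds are
assembled from estimates near $0$, near $\infty$, and on a compact interval
between.

Formula (\ref{eqn:key}) has a positive integrand on the whole range of $x$, so
there is no cancellation to control.  The proof of Proposition
\ref{prop:envelope} accordingly needs no division into cases at $x = 1$, no tail
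asymptotics, and no compactness argument, and it identifies constants that were
previously only shown to exist.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l | l | l}
Inequality & \cite{wps} & From (\ref{eqn:key}) \\
\hline
$V \leq x^2$ & Lemma 12: three cases & a mean of $1-s^2$ is below $1$ \\
$V \leq x^3$ & Lemma 13: three cases & the integrand is below $1$ \\
$V \geq \alpha_\ell x^3$, $x < x_c$ & Lemma 16: compactness, left tail &
the integrand decreases in $\tau$ \\
$V \geq \alpha_r x^2$, $x > x_c$ & Lemma 16: compactness, right tail &
two densities cross once
\end{tabular}
\caption{\label{tab:compare} The four inequalities behind the envelope and the
  reason each one holds in the two proofs.}
\end{table}

\end{document}
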